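# Exact Learning of Decision Trees with Polynomially Larger Trees Requires Exponentially Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pillaipakkamnatt and Raghavan used complexity-theoretical assumptions to bound how far proper learning extends among subclasses of DNF formulas. We prove bounds for the subclass of decision trees that need no assumptions and that allow a polynomial blow-up in the hypotheses. Fix an integer $c\ge 1$, and consider exactly learning trees with $s$ leaves over $n\ge s$ variables from equivalence and membership queries, using trees with at most $s^c$ leaves as hypotheses. We show that $2^{s^{\Omega(1/c^2)}}$ queries are necessary, even for a randomized learner with unlimited time. In particular, decision trees do not have polynomial certificates. For $c\ge 3$ we show that $2^{O(s^{1/(c-2)}\log s)}\log n$ queries suffice. The lower bound comes from a general technique that converts search problems into total Boolean functions. As a second application, we show that a learner that uses tree hypotheses and polynomially many queries needs trees with $s^{\Omega(\log s/\log\log s)}$ leaves when $n=s$.

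**Keywords:** exact learning, proper learning, decision trees, query complexity, certificates

## 1. Introduction

### 1.1. The decision tree problem

A decision tree with $s$ leaves is a special kind of DNF formula with at most $s$ terms. In the exact model of Angluin (1988), Bshouty (1995) showed that decision trees can be learned in polynomial time with equivalence and membership queries. His hypotheses, however, are formulas of depth three.

Trees can also be learned with tree hypotheses in time $n^{O(\log s)}$, either from random examples (Ehrenfeucht & Haussler, 1989) or from equivalence queries (Simon, 1995). These hypotheses may have $n^{\Theta(\log s)}$ leaves. This leaves a basic question: can decision trees be learned exactly and efficiently with trees that are only polynomially larger than the target?

We show that they cannot, and that the obstacle is a lack of information. The number of queries needed is at least $2^{s^{\delta}}$, where $\delta>0$ depends only on the polynomial. This is far more than the running time of the algorithms just mentioned.

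### 1.2. Limits of proper learnability

Pillaipakkamnatt and Raghavan (1996) asked how large the formulas in a subclass of DNF can be, as a function of $n$, before proper learning becomes impossible. For $k$-term DNF formulas they showed that the limit is polylogarithmic in $n$, provided that NP is not contained in subexponential time. Their technique runs the learner on a function that may lie outside the class, and so uses it to solve a hard representation problem. The resulting bounds permit no blow-up in the hypotheses. As a possible way to handle polynomial blow-up for DNF formulas, they suggested combining their technique with adversary arguments such as that of Angluin (1990).

The power of adversary arguments is captured by *certificates* (Hegedüs, 1995; Hellerstein, Pillaipakkamnatt, Raghavan & Wilkins, 1996). A class can be learned with polynomially many queries and polynomial blow-up exactly when every function that is too large to be a hypothesis can be excluded from the class by polynomially many of its values. Hellerstein and Raghavan (2005) used certificates to obtain unconditional versions of the bounds of Pillaipakkamnatt and Raghavan. They also treated $t$-term DNF formulas with $t^{1+\epsilon}$-term hypotheses, for some $\epsilon<1$.

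For decision trees, Hellerstein, Kletenik, Sellie and Servedio (2012) proved a lower bound in the model with equivalence queries only. In the PAC model, Koch, Strassle and Tan (2023b, 2024) showed that learning with membership queries is NP-hard if the hypothesis may exceed the optimal size by only a constant factor. Superpolynomial lower bounds on time are also known under the randomized exponential time hypothesis (Koch, Strassle & Tan, 2023a; Bshouty, 2023). To our knowledge, no superpolynomial lower bound on the number of equivalence and membership queries was known when polynomially larger trees are allowed.

### 1.3. Our results

Let $Q(n,s,S)$ be the number of equivalence and membership queries needed to exactly learn trees with $s$ leaves over $n$ variables, using trees with at most $S$ leaves as hypotheses. Throughout, $\alpha=10^{-5}$; we have not optimized this constant. We prove the following.

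1. For every integer $c\ge1$, all sufficiently large $s$, and all $n\ge s$,
$$Q(n,s,s^c)\ \ge\ 2^{s^{\alpha/c^2}}.$$
2. If $Q(s,s,S)$ is bounded by a polynomial in $s$, then $S\ge s^{\Omega(\log s/\log\log s)}$.
3. For every fixed integer $c\ge3$ and all sufficiently large $s$,
$$Q(n,s,s^c)\ \le\ 2^{O(s^{1/(c-2)}\log s)}\log n .$$

The first two results hold for randomized learners with unlimited time. The third counts queries only. It shows that the exponent of $s$ in the first result must decay polynomially with $c$.

Together, the first and third results answer the question of Pillaipakkamnatt and Raghavan for decision trees, with queries as the resource. For each fixed $c\ge 3$, the limiting number of leaves lies between two fixed powers of $\log n$.

To prove the lower bounds, we construct a total function $f$ that has no tree with $s^c$ leaves, although a random tree with $s$ leaves computes $f$ at any given point with exponentially small error. Superpolynomial gaps between tree size and other size measures are already known. See Jukna, Razborov, Savický and Wegener (1999) for DNF and CNF size, and Chattopadhyay, Dahiya, Mande, Radhakrishnan and Sanyal (2023) for a study of randomized size. A gap at constant error does not suffice here. Repeating a random tree raises its size and its inverse error to comparable powers, whereas we need an error below every inverse polynomial in the size.

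Two ideas are borrowed. The registers in Section 3 are adapted from the cheat sheets of Aaronson, Ben-David and Kothari (2016). Our lower bounds on tree size are Prover–Delayer arguments (Pudlák & Impagliazzo, 2000) of the asymmetric kind (Beyersdorff, Galesi & Lauria, 2013). All proofs are given in full.

Section 2 contains definitions, and Section 3 develops the general technique. Sections 4 and 5 apply it to obtain the first two results. Section 6 proves the upper bound and locates the limit.

## 2. Definitions and Terminology

### 2.1. Preliminaries

Logarithms are to base 2, except where $\ln$ is written. A *term* is a conjunction of literals, and a *DNF formula* is a disjunction of terms.

A *decision tree* is a binary tree in which each internal node tests a Boolean variable and has a 0-child and a 1-child. An assignment determines a path from the root to a leaf, and the label of that leaf is the output. The *size* of a tree is its number of leaves. The *weight* of a node is the size of its subtree.

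For a Boolean function $f$, let $\operatorname{size}(f)$ be the least size of a tree that computes $f$. Adding irrelevant variables does not change it. For every variable $v$,
$$\operatorname{size}(f)\le \operatorname{size}(f|_{v=0})+\operatorname{size}(f|_{v=1}). \tag{1}$$
Repeated tests of a variable along a path can be removed without increasing the size. In lower bound proofs we assume that this has been done.

### 2.2. The model of learning

The target is a function $g$ of $n$ variables with $\operatorname{size}(g)\le s$. The learner knows $n$ and $s$. A *membership query* presents an assignment $x$ and receives $g(x)$. An *equivalence query* presents a hypothesis $h$. The teacher answers "Yes" if $h$ computes $g$, and otherwise returns an assignment of its choice on which they differ.

### 2.3. Proper learning

A learner is *$S$-proper* if all its hypotheses, including its output, are decision trees of size at most $S$. We define $Q(n,s,S)$ as the least $q$ for which some randomized $S$-proper learner has the following property. For every target and every teacher, with probability at least $1/2$, it halts after at most $q$ queries and outputs a tree that computes the target. Computation is free.

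Decision trees have *polynomial certificates* if there are polynomials $p_1,p_2$ with the following property. Whenever a function $f$ of $n$ variables has $\operatorname{size}(f)>p_1(n,s)$, there is a set of at most $p_2(n,s)$ assignments on which no tree of size at most $s$ agrees with $f$.

## 3. General Techniques

The technique has two steps. As in (Pillaipakkamnatt & Raghavan, 1996), we run the learner on a function $f$ that it cannot represent. The first step shows that the learner needs many queries if each value of $f$ is shared by almost every member of some family of legal targets. The second step builds such a function from a search problem. The search problem takes the place of the NP-hard problem in their reductions, but it only has to be hard for decision trees, and this can be proved outright.

**Definition 1** A random decision tree $T$ *imitates $f$ with size $s$ and error $\epsilon$* if $T$ always has size at most $s$ and, for every assignment $x$, $\Pr[T(x)\ne f(x)]\le\epsilon$.

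The first step is the standard argument behind certificate lower bounds, stated for randomized learners.

**THEOREM 1** *Let $f$ be a function of $n$ variables with $\operatorname{size}(f)>S$. If $f$ can be imitated with size $s$ and error $\epsilon$, then $Q(n,s,S)\ge \frac1{2\epsilon}-1$.*

**Proof:** For each tree $h$ of size at most $S$, fix an assignment $x_h$ with $h(x_h)\ne f(x_h)$. Draw the target $T$ from the imitating distribution. The teacher answers an equivalence query $h$ with $x_h$ whenever that is a legal counterexample, and gives any legal answer otherwise.

Fix the coins of a learner that is allowed $q$ queries. Consider a reference run in which membership queries are answered according to $f$, and each equivalence query $h$ is answered with $x_h$. Cut this run off if it attempts more than $q$ queries. Let $W$ consist of its membership queries and counterexamples, together with $x_h$ if it outputs $h$. Then $|W|\le q+1$, and $W$ does not depend on $T$.

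With probability at least $1-(q+1)\epsilon$, the target agrees with $f$ on $W$. In that event the real run coincides with the reference run, so the learner either does not halt within $q$ queries or outputs an incorrect tree. Averaging over the coins, its success probability is at most $(q+1)\epsilon$. This must be at least $1/2$. ∎

We now turn to the construction of $f$.

**Definition 2** A *search problem* $\Pi$ is a list $E_1,\dots,E_P$ of DNF formulas over a set $Y$ of variables, such that no assignment satisfies all of them. The task is to find a formula that a given assignment falsifies. The *length* of $\Pi$ is the maximum of $P$, $|Y|$, and the total number of terms in the formulas.

1. A *partial solver* is a decision tree over $Y$ whose leaves are labeled with indices or with "?". Every assignment that reaches a leaf labeled $p$ must falsify $E_p$.
2. A *random solver with size $R$ and error $\epsilon$* is a random partial solver of size at most $R$ that, on each assignment, outputs "?" with probability at most $\epsilon$.
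3. An *$r$-list solver* is a decision tree over $Y$ whose leaves are labeled with sets of at most $r$ indices. Every assignment that reaches a leaf labeled $J$ must falsify $E_p$ for some $p\in J$.

The idea of the next theorem is as follows. A proof that $f=1$ is stored in one of many registers. Each formula $E_p$ has a large board of variables, and scanning that board reveals which register to read. The proof may exempt up to $r$ boards, but only boards whose formulas are true. A tree that has solved the search problem therefore needs to scan only one board. A tree that cannot even list-solve it must be prepared to scan more than $r$ boards, and the costs of these scans multiply.

**THEOREM 2** *Let $r,L,B$ be positive integers with $L\le B$. Let $\Pi$ be a search problem of length at most $L$ with $P>2r$ formulas. Suppose that $\Pi$ has a random solver with size $R$ and error $\epsilon$. Then there is a Boolean function $f$ of fewer than $B^7$ variables such that:*

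1. *$f$ can be imitated with size $R(L+1)^rB^{16}$ and error $\epsilon$.*
2. *If $\operatorname{size}(f)\le B^r$, then $\Pi$ has an $r$-list solver of size at most $\operatorname{size}(f)$.*

**Proof:** Put $M=rB^2$. Since $2r<P\le B$, we have $B\ge3$ and $M\le B^3/2$.

An *excuse* is a pair $(p,e)$, where $e$ is a term of $E_p$. There are at most $M(L+1)^r$ pairs $(j,F)$ in which $j\in\{1,\dots,M\}$ and $F$ is a set of at most $r$ excuses. Give these pairs distinct binary codes of a common length $\ell$, where
$$2^\ell\le 2M(L+1)^r\le B^3(L+1)^r .$$
In particular, $\ell\le 3\log B+\frac B2\log(B+1)\le B^2$.

The variables of $f$ are:

- the variables in $Y$;
- for each $p\le P$, an $M\times M$ array of variables, called *board $p$*;
- for each $i\le M$, a string of $\ell$ variables, called *register $i$*.

Their number is $|Y|+PM^2+M\ell\le B+B^7/4+B^5/2<B^7$.

A *witness* is a triple $(i,j,F)$, where $i\in\{1,\dots,M\}$ and $(j,F)$ is a pair as above. It *holds* for an assignment if:

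(a) register $i$ contains the code of $(j,F)$;

(b) the term $e$ is satisfied for every $(p,e)\in F$;

(c) for every $p$ that does not occur in $F$, board $p$ has a 1 in row $i$ and column $j$, and has only 0s outside row $i$.

Let $f=1$ exactly when some witness holds. For a fixed witness, conditions (a)–(c) form a conjunction of literals.

**CLAIM 1** *The function $f$ satisfies item 1.*

**Proof:** Consider the following random tree. Run the random solver, and output 0 if it returns "?". If it returns $p$, scan board $p$ in a fixed order until a 1 is found, and output 0 if there is none. If the first 1 is in row $i$, read register $i$, and output 0 if it does not contain a code. If it contains the code of $(j,F)$, test the literals of the witness $(i,j,F)$ one at a time. Output 0 at the first failure, and output 1 if there is none. (If the literals are contradictory, output 0 at once.)

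This tree outputs 1 only when a witness holds. Conversely, suppose that $(i,j,F)$ holds and the solver returns $p$. Then $E_p$ is false, so by (b) the index $p$ does not occur in $F$. By (c), board $p$ contains a 1, and all its 1s lie in row $i$. The tree therefore reads register $i$, finds $(j,F)$, and outputs 1. Hence it can err only when the solver returns "?".

The four stages have at most $R$, $M^2+1\le B^6$, $2^\ell$, and $B^7$ outcomes, respectively. The product is at most $R(L+1)^rB^{16}$. □

**CLAIM 2** *The function $f$ satisfies item 2.*

**Proof:** Let $T$ be a smallest tree for $f$, and suppose that its size is at most $B^r$. Call a node *auxiliary* if it tests a variable outside $Y$. At an auxiliary node of weight $w$, select the 1-child if its weight is at most $w/B$, and select the 0-child otherwise. Replace each auxiliary node by its selected child. The result is a tree $T'$ over $Y$ whose leaves are among those of $T$.

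Fix a leaf of $T'$, and let $\pi$ be the partial assignment on the path to this leaf in $T$. Each selection of a 1-child divides the weight by at least $B$. So $\pi$ sets at most $r$ variables outside $Y$ to 1. Each selection of either kind multiplies the weight by at most $1-1/B$. So the number of variables outside $Y$ that $\pi$ sets is at most $B\ln(B^r)<M$.

Label the leaf with the set $J$ of boards in which $\pi$ sets some entry to 1. Then $|J|\le r$. Suppose, for a contradiction, that an assignment $\beta$ to $Y$ reaches this leaf of $T'$ and satisfies $E_p$ for every $p\in J$. It is consistent with $\pi$. We complete $\pi\cup\beta$ in two ways.

First, set every remaining variable to 0. Then at most $r$ boards contain a 1. A witness requires at least $P-r>r$ such boards, so $f=0$.

Second, choose a register $i$ in which $\pi$ sets no variable. Choose a column $j$ in which $\pi$ sets no entry of any board. Both exist because $\pi$ sets fewer than $M$ variables outside $Y$. Let $F$ contain, for each $p\in J$, one excuse $(p,e)$ such that $\beta$ satisfies $e$. Write the code of $(j,F)$ in register $i$. Put a 1 in position $(i,j)$ of every board outside $J$, and set all remaining variables to 0. Since $\pi$ assigns only 0s in the boards outside $J$, the witness $(i,j,F)$ holds. So $f=1$.

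Both completions reach the same leaf of $T$, which is impossible. Thus $T'$ is an $r$-list solver. □

The two claims prove the theorem. ∎

**COROLLARY 1** *Under the hypotheses of Theorem 2, suppose that*
$$R(L+1)^rB^{16}\le s\le n\qquad\text{and}\qquad S\le B^r,$$
*and that every $r$-list solver for $\Pi$ has size greater than $S$. Then some function of $n$ variables has size greater than $S$ and can be imitated with size $s$ and error $\epsilon$. Consequently, $Q(n,s,S)\ge\frac1{2\epsilon}-1$.*

**Proof:** The function in Theorem 2 has fewer than $B^7\le n$ variables, and by item 2 its size exceeds $S$. Add irrelevant variables and apply Theorem 1. □

## 4. Hypotheses of Polynomial Size

We need a search problem on which a small random tree fails with exponentially small probability. Such a tree must make many random trials. It can afford them if they lie along a single path, since a path of $m$ tests has only $m+1$ outcomes.

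The problem below has $k$ levels. In each level an address selects a perfect matching between two sets of marks. A random solver can sample a few marks *before* reading the address, and the sample is almost surely useful whatever the address is. A deterministic solver needs both ends of a matching edge. It must either read the address first or read many marks, and it pays for this in every level.

Let $K=2^\lambda\ge8$, let $1\le k\le K$, and put $d=6\lambda$.

**Problem $\Pi_{K,k}$**

*Variables:* For each level $t\in\{1,\dots,k\}$ there is an *address* $a_t$ of $d$ bits. For all $u,v\in\{0,1\}^d$ there are a *left mark* $y_{t,u}$, a *right mark* $z_{t,v}$, and a *switch* $g_{t,u,v}$.

*Formulas:* There is one formula
$$E_0=\bigvee_{t=1}^k\Big(\bigwedge_u \overline{y}_{t,u}\wedge\bigwedge_v\overline z_{t,v}\Big).$$
In addition, for all $t,u,v$ there is a formula of level $t$,
$$E_{t,u,v}=[a_t\ne u\oplus v]\ \vee\ (\overline g_{t,u,v}\wedge y_{t,u})\ \vee\ (g_{t,u,v}\wedge z_{t,v}).$$

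Here $[a_t\neq u\oplus v]$ is a disjunction of $d$ literals. We say that a switch *points to* its left mark if it is 0, and to its right mark if it is 1. Thus, when $u\oplus v=a_t$, the formula $E_{t,u,v}$ says that the switch points to a mark with value 1.

If $E_0$ is true, then all marks in some level $t$ are 0, and $E_{t,u,v}$ is false whenever $u\oplus v=a_t$. So $\Pi_{K,k}$ is a search problem. It has $kK^{12}+1$ formulas, and its length is at most $kK^{12}(d+3)\le K^{15}-1$.

**LEMMA 1** *For every integer $m\ge1$, the problem $\Pi_{K,k}$ has a random solver with size $K^6(2m+1)^{k+1}$ and error $k4^{-m}$.*

**Proof:** For each level, sample $m$ left marks and $m$ right marks independently and uniformly. Process the levels in order. In level $t$, read the sampled marks until a 1 is found, and then pass to the next level. If a 1 is found in every level, output the index of $E_0$, which is false.

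Suppose instead that all sampled marks of level $t$ are 0. Read $a_t$. Each sampled mark belongs to a unique pair $(u,v)$ with $u\oplus v=a_t$. For each sampled mark in turn, read the switch of this pair. If it points to the sampled mark, then $E_{t,u,v}$ is false, and we output its index. If this never happens, output "?".

Let $R_t$ be the size of the part of the tree that begins at level $t$. Then $R_{k+1}=1$ and $R_t\le 2mR_{t+1}+K^6(2m+1)$. Therefore
$$R_1\le K^6(2m+1)\sum_{i=0}^k(2m)^i\le K^6(2m+1)^{k+1}.$$

Now fix an assignment and a level $t$. Let $\theta$ be the fraction of pairs with $u\oplus v=a_t$ whose switch is 1. To output "?" in level $t$, the solver must see switch value 1 for all its left samples and switch value 0 for all its right samples. This has probability at most $\theta^m(1-\theta)^m\le4^{-m}$. Summing over the levels gives the error bound. □

**LEMMA 2** *If $r<K^5$, then every $r$-list solver for $\Pi_{K,k}$ has size at least $K^k$.*

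**Proof:** Let $T$ be a tree of size less than $K^k$ whose leaves are labeled with sets of at most $r$ indices. We find an assignment that satisfies all the formulas listed at its leaf.

We walk down $T$, answering its tests. Initially all levels are *open*. When a level is *closed*, we fix values for all its variables, consistently with the earlier answers, and use these values from then on. Tests in an open level are answered by the following rules.

1. *A mark.* If the weight of the 1-child is at most $1/K$ times the current weight, answer 1 and close the level. Otherwise answer 0.
2. *A switch, one of whose marks has been answered 0.* Answer 1 if its left mark has been answered 0, and answer 0 otherwise.
3. *Any other switch, or an address bit.* Move to a child of smallest weight. Call this a *free move*. Close the level after its $\lambda$-th free move.

**CLAIM 3** *While a level is open, and at the moment it is closed, its answers can be extended to values that satisfy all formulas of that level.*

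**Proof:** Each answer 0 under rule 1 multiplies the weight by less than $1-1/K$. The number of such answers is therefore at most
$$K\ln (K^k)\le K^2\ln K\le K^{5/2}.$$

Call a pair $(u,v)$ of the level *spoiled* if both its marks have been answered 0, or if its switch was answered by a free move. The number of spoiled pairs is at most $K^5/4+\lambda<K^5$.

At most $\lambda$ address bits have been answered, so at least $2^{d-\lambda}=K^5$ addresses remain possible. Choose one that differs from $u\oplus v$ for every spoiled pair. This satisfies the formulas of all spoiled pairs.

Set all unanswered marks to 1, and consider an unspoiled pair. At least one of its marks is 1. If its switch is unanswered, make it point to such a mark. Otherwise the switch was answered by rule 2. It then points away from a mark with value 0, and hence to a mark with value 1. In both cases the formula is satisfied. □

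Whenever we close a level, we use the values supplied by Claim 3.

The steps taken within a closed level have together divided the weight by at least $K$. This happened either in one step under rule 1 or in $\lambda$ free moves. Since $T$ has size less than $K^k$, some level $t^*$ is still open when we reach a leaf.

Complete all other open levels using Claim 3. In level $t^*$ every answered mark is 0. Set its remaining marks to 0, which satisfies $E_0$. More than $r$ addresses are still possible in this level. Choose one that differs from $u\oplus v$ for each formula $E_{t^*,u,v}$ listed at the leaf, and set the remaining switches arbitrarily.

The resulting assignment reaches the leaf and satisfies every formula listed there. So $T$ is not an $r$-list solver. □

**THEOREM 3** *For every integer $c\ge1$ there is an $s_0$ such that, for all $n\ge s\ge s_0$,*
$$Q(n,s,s^c)\ge 2^{s^{\alpha/c^2}}.$$

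**Proof:** Put $r=44c$, and let $K$ be the largest power of 2 with $K^{33r}\le s$. Take $s$ large enough that $K\ge r^2$ and $K^{1/r}\ge3$. Since $K\ge8$,
$$s<(2K)^{33r}\le K^{44r},\qquad\text{and so}\qquad s^c<K^{r^2}. \tag{2}$$

We apply Corollary 1 to $\Pi_{K,k}$ with
$$k=r^2,\qquad L=K^{15}-1,\qquad B=K^r,\qquad m=\Big\lfloor \tfrac12(K^{1/r}-1)\Big\rfloor .$$
The conditions $k\le K$, $L\le B$, $P>2r$ and $r<K^5$ all hold.

Lemma 1 gives a random solver of size $R\le K^{6+(r^2+1)/r}\le K^{r+7}$. Hence
$$R(L+1)^rB^{16}\le K^{32r+7}\le s .$$
By (2), $s^c<B^r$. By (2) and Lemma 2, every $r$-list solver has size greater than $s^c$. So Corollary 1 applies with $S=s^c$.

It remains to bound the error. We have $2m\ge K^{1/r}-3$. Also, (2) gives $K^{1/r}>s^{1/(44r^2)}$, where $44r^2=85184c^2$. Thus
$$\epsilon=k4^{-m}\le 8r^2\cdot 2^{-s^{1/(85184c^2)}}.$$
Since $85184<1/\alpha$, we get $\frac1{2\epsilon}-1\ge2^{s^{\alpha/c^2}}$ for all sufficiently large $s$. ∎

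**COROLLARY 2** *For every polynomial $p$ with $p(n,s)\ge s$, there is a $\delta>0$ such that $Q(n,n,p(n,n))\ge2^{n^\delta}$ for all sufficiently large $n$. Moreover, decision trees do not have polynomial certificates.*

**Proof:** Take $s=n$, and choose $c$ with $p(n,n)\le n^c$ for large $n$. The first statement follows from Theorem 3.

For the second, the proof of Theorem 3 gives, for every $c$, a function of size greater than $n^c$ that is imitated with size $n$ and error $\epsilon\le2^{-n^{\alpha/c^2}}$. By a union bound, on any set of fewer than $1/\epsilon$ assignments this function agrees with some tree of size at most $n$. □

## 5. Hypotheses of Superpolynomial Size

We next let $c$ grow with $s$. For this purpose we apply the general technique to the pigeonhole principle.

Let $P>H\ge2$ be powers of 2. Each of $P$ pigeons $p$ has a string $a_p$ of $\log H$ variables, which names a hole. Each of $H$ holes $i$ has a string $o_i$ of $\log P$ variables, which names a pigeon. The search problem $\Pi'_{P,H}$ consists of the formulas
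$$E_p=\bigvee_i\big([a_p=i]\wedge[o_i=p]\big).$$
Every assignment satisfies at most $H$ of them. If $P\ge H^2$, the length of the problem is at most $P^2$.

**LEMMA 3** *For every integer $t\ge1$, the problem $\Pi'_{P,H}$ has a random solver with size $H^t(1+2\log P)$ and error $(H/P)^t$. If $r\le H/2$, then every $r$-list solver has size at least $2^{H/2}$.*

**Proof:** Choose a uniformly random pigeon $p$ and read $a_p$, obtaining a hole $i$. Compare $o_i$ with $p$ one bit at a time, and output $p$ at the first difference. If there is no difference, try again. Output "?" after $t$ unsuccessful trials.

Each trial fails with probability at most $H/P$. The size satisfies $R_0=1$ and $R_t\le H(\log P+R_{t-1})$, which gives the stated bound.

For the lower bound, walk down a tree of size less than $2^{H/2}$ while maintaining a partial matching of pigeons to holes. Answer the variables of matched pigeons and holes according to the matching. At any other variable, move to a child of smallest weight. Then match the pigeon or hole that owns this variable to an unmatched partner whose name has the bit just answered.

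There are fewer than $H/2$ moves of the second kind, since each at least halves the weight. At least $H/2$ names have the required bit, so a partner always exists. At the leaf, more than $H/2\ge r$ holes are unmatched. We can therefore extend the matching to all listed pigeons, which satisfies all listed formulas. □

**THEOREM 4** *There is an $s_0$ such that, for all $n\ge s\ge s_0$ and all integers $c$ with $1\le c\le \frac{\log s}{2000\log\log s}$,*
$$Q(n,s,s^c)\ \ge\ s^{\alpha\log s/(c\log\log s)}.$$

**Proof:** All estimates below hold for sufficiently large $s$, uniformly in $c$. Put
$$r=33c,\qquad B=\lfloor s^{1/32}\rfloor,\qquad t=\Big\lfloor\frac{\log s}{16\log\log s}\Big\rfloor.$$
Let $H$ be the least power of 2 greater than $2c\log s$. Let $P$ be the largest power of 2 with $P^{12r}\le s$, and put $L=P^2$.

Then $2r\le H\le\log^2s$, and
$$\log P\ \ge\ \frac{\log s}{396c}-1\ \ge\ \frac{\log s}{500c}\ \ge\ 4\log\log s .$$
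Hence $P\ge H^2>2r$. Also $L\le s^{1/198}\le B$.

The random solver of Lemma 3 has size $R\le s^{1/8}(1+2\log P)\le s^{1/4}$. Since $(L+1)^r\le P^{3r}\le s^{1/4}$ and $B^{16}\le s^{1/2}$, we obtain $R(L+1)^rB^{16}\le s$. Furthermore, $B^r\ge s^c$, and every $r$-list solver has size at least $2^{H/2}>s^c$.

Corollary 1 therefore applies with $S=s^c$ and $\epsilon\le P^{-t/2}$. Since $t\ge\log s/(17\log\log s)$,
$$\log\frac1\epsilon\ \ge\ \frac{\log^2s}{17000\,c\log\log s}\ \ge\ \frac{2}{17}\log s .$$
For large $s$ this gives $\frac1{2\epsilon}-1\ge\epsilon^{-0.17}$, and the theorem follows. ∎

**COROLLARY 3** *If $Q(s,s,S(s))$ is bounded by a polynomial in $s$, then $S(s)\ge s^{\Omega(\log s/\log\log s)}$.*

**Proof:** Suppose that $Q(s,s,S(s))\le s^b$ for large $s$, where $b\ge1$. Put
$$c=\Big\lfloor\frac{\alpha\log s}{(b+1)\log\log s}\Big\rfloor .$$
Theorem 4 gives $Q(s,s,s^c)\ge s^{b+1}$. Since $Q$ is nonincreasing in its last argument, $S(s)>s^c$. □

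## 6. An Upper Bound and the Limit of Proper Learnability

We now show that no bound of the form $2^{s^{\delta}}$ can hold with $\delta>0$ independent of $c$. Say that a set $W$ of assignments *forces $t$ leaves* for $f$ if every tree that agrees with $f$ on $W$ has size at least $t$.

**LEMMA 4** *Let $\nu\ge 1$, $q\ge2$ and $i\ge0$ be integers, and let $f$ be a function of at most $\nu$ variables. If $\operatorname{size}(f)>((2\nu+1)q)^i$, then some set of at most $2(2\nu)^{qi}$ assignments forces $2q^i$ leaves for $f$.*

**Proof:** We use induction on $i$. If $i=0$, then $f$ is not constant, and one positive and one negative assignment suffice.

Assume the lemma for $i$, and put
$$A=((2\nu+1)q)^i,\qquad X=2(2\nu)^{qi},\qquad t=2q^i .$$
Define $\phi(1)=1$, and $\phi(j)=(2\nu+1)(j-1)-\nu$ for $j\ge2$. Since $\phi(q)\le(2\nu+1)q$, the lemma for $i+1$ follows from the case $j=q$ of the next claim.

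**CLAIM 4** *If $f$ is a function of at most $\nu$ variables and $\operatorname{size}(f)>\phi(j)A$, then some set of at most $(2\nu)^{j-1}X$ assignments forces $jt$ leaves for $f$.*

**Proof:** We use induction on $j$. The case $j=1$ is the lemma for $i$, so let $j\ge2$.

As long as the current function has a variable $v$ and a value $b$ for which the restriction $v=b$ has size at most $A$, fix $v=1-b$. There are at most $\nu$ such steps, and by (1) each lowers the size by at most $A$. The resulting function $f'$ satisfies
$$\operatorname{size}(f')>\big((2\nu+1)(j-1)-2\nu\big)A\ \ge\ 1. \tag{3}$$
In particular, $f'$ has at least one variable. For each of its variables $v$, both restrictions have size greater than $A$.

Fix such a $v$. For $b\in\{0,1\}$, let $j_b$ be the largest integer in $\{1,\dots,j-1\}$ with $\operatorname{size}(f'|_{v=b})>\phi(j_b)A$. We assert that $j_0+j_1\ge j$. Otherwise both numbers are at most $j-2$, and their maximality together with (1) gives
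$$\operatorname{size}(f')\le\big(\phi(j_0+1)+\phi(j_1+1)\big)A\le\big((2\nu+1)(j-1)-2\nu\big)A .$$
This contradicts (3).

By induction, some set of at most $(2\nu)^{j-2}X$ assignments forces $j_bt$ leaves for $f'|_{v=b}$. Extend these assignments by $v=b$ and by the values fixed in passing from $f$ to $f'$. Let $W$ be the union of the resulting sets over all $v$ and $b$. Then $|W|\le(2\nu)^{j-1}X$.

Take a tree that agrees with $f$ on $W$, and substitute the values fixed in passing to $f'$. This does not increase its size. The new tree is not a single leaf, because $t\ge2$. Its root therefore tests some variable $v$ of $f'$, and its two subtrees have at least $j_0t$ and $j_1t$ leaves. The total is at least $jt$. □

This completes the induction on $i$. □

**THEOREM 5** *Let $c\ge3$ be an integer and let $s\ge4^c$. Then*
$$Q(n,s,s^c)\ \le\ \big(2s\log(n+2)+1\big)\cdot 2\,(2s)^{(c-2)\lceil s^{1/(c-2)}\rceil},$$
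*and a deterministic learner achieves this bound.*

**Proof:** Put $i=c-2$, $q=\lceil s^{1/i}\rceil$ and $X=2(2s)^{qi}$. We first show that, for every $f$ with $\operatorname{size}(f)>s^c$, some set of at most $X$ assignments forces more than $s$ leaves.

Suppose that $f$ depends on at least $s$ variables. For each of $s$ such variables, take two assignments that differ only in that variable and have different values. A tree that agrees with $f$ on these at most $2s\le X$ assignments must test all $s$ variables, and so has more than $s$ leaves.

Otherwise, apply Lemma 4 to the relevant variables, with $\nu=s-1$. Its hypothesis holds because
$$((2\nu+1)q)^i\le 4^is^{i+1}\le s^c .$$
The resulting set forces $2q^i>s$ leaves.

Now use the halving argument of Hegedüs (1995) and Hellerstein et al. (1996). The learner maintains the set $V$ of functions of size at most $s$ that are consistent with the examples seen so far. Writing trees in prefix notation shows that initially $|V|\le(n+2)^{2s}$. In each round, let $f$ be the pointwise majority of $V$, with ties broken arbitrarily.

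If $\operatorname{size}(f)\le s^c$, the learner asks an equivalence query with a smallest tree for $f$. Otherwise, it asks membership queries on the set found above. In either case it finishes or finds an assignment on which the target differs from $f$. Such an assignment eliminates at least half of $V$. There are thus at most $2s\log(n+2)+1$ rounds, each with at most $X$ queries. ∎

We can now bound the limit of proper learnability from both sides.

**COROLLARY 4** *Fix an integer $c\ge3$ and a real number $b>0$, and let $s=\lceil\log^bn\rceil$.*

1. *If $b<c-2$, then $Q(n,s,s^c)=n^{o(1)}$.*
2. *If $b>c^2/\alpha$, then $Q(n,s,s^c)=n^{\omega(1)}$.*

**Proof:** In the first case $s^{1/(c-2)}\log s=o(\log n)$, and we apply Theorem 5. In the second case $s^{\alpha/c^2}=\omega(\log n)$ and $s\le n$ for large $n$, so we apply Theorem 3. □

The second statement is the analogue, for decision trees, of the polylogarithmic bound of Pillaipakkamnatt and Raghavan for DNF formulas. It needs no complexity assumption, and it allows any fixed polynomial blow-up in the number of leaves.

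## 7. Conclusions

We have given a technique that converts a gap between random solvers and list solvers for a search problem into a lower bound for exact proper learning. It shows that learning decision trees of size $s$ with trees of size $s^c$ takes $2^{s^{\Omega(1/c^2)}}$ equivalence and membership queries, for fixed $c$ and $n\ge s$. Since Bshouty's algorithm learns the same targets in polynomial time, this cost is due entirely to the restriction on hypotheses.

Our bounds do not determine the exact dependence on $c$: the exponent of $s$ lies between $\alpha/c^2$ and $1/(c-2)$. They are also specific to the exact model, since polynomially many examples suffice for proper PAC learning when time is free.

Finally, the functions of Theorem 2 have small DNF formulas, with one term for each witness. They therefore give no lower bound for a learner that may use DNF hypotheses. It would be interesting to know whether decision trees can be learned with polynomially many queries by such a learner, using hypotheses of polynomial size.
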